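# Minimax Rates for a Personalized Recommender System with Clustered Preferences and Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings given by the same user are often correlated. Yang's thesis models this by clustering user preferences, item preferences and sparse user precision matrices, and states a Hellinger convergence rate for a penalized likelihood estimator. We determine the optimal rate. For Gaussian ratings with bounded means and bounded covariance and precision spectra, each observed independently with probability $p$, we find the minimax risk over worst-case features up to constant factors. The result covers all numbers of clusters and all $p$, given at least four items and a sparsity budget of at least two entries per row. It shows that the rate stated in the thesis is unattainable in general. For known or well separated clusters, we obtain a rate with no logarithm of the sample size.

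The upper bounds rest on an oracle inequality for a penalized likelihood estimator. It holds for every fixed pattern of observed ratings, under misspecification, and for non-Gaussian ratings satisfying a Hanson–Wright condition. We make no claim of computational efficiency.

# Chapter 1. Introduction

A recommender system predicts the missing entries of a rating matrix with $n$ users and $m$ items. Most entries are missing, so information has to be shared among users and among items. Most theory for this problem treats the rating errors as independent, although a user's opinions of related items tend to move together.

Yang [26] proposed a model that includes this dependence; see also [27]. User preferences have dimension $K_2$ and form $N$ clusters. Item preferences have dimension $K_1$ and form $M$ clusters. The users' precision matrices form $\tilde N$ clusters and have on average at most $\tilde K$ nonzero entries per row. Let $O$ be the set of observed entries and $\bar K=\max(K_1,K_2,\tilde K)$. The main theorem [26, Theorem 3.3.3] states that the squared Hellinger error, averaged over users, is at most of order

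$$
\frac{(N+\tilde Nm)\bar K}{|O|}\,
\log\frac{|O|\sqrt{\max(n,m)}}{\sqrt{n(N+\tilde Nm)\bar K}}. \tag{1.1}
$$

No lower bound is given there.

We replace (1.1) by matching upper and lower bounds. Put $\kappa=m\tilde K\log(em/\tilde K)$ and

$$
\begin{aligned}
T_\mu&=NK_2+MK_1+n\min(K_2,\log N)+m\min(K_1,\log M),\\
T_\Omega&=\tilde N\kappa+n\min(\kappa,\log\tilde N),\\
R&=\frac{T_\mu}{nmp}+\frac{T_\Omega}{nmp^2}.
\end{aligned} \tag{1.2}
$$

We call the three terms containing a minimum the *label terms*. Consider the bounded Gaussian model with $m\ge4$ and $2\le\tilde K\le m$, with each rating observed independently with probability $p$. We prove that, over worst-case features, the minimax squared error per rating has order $\min(1,R)$. The minimax squared Hellinger error has order $\min(1,mR)$.

Thus (1.1) needs a correction as well as a sharpening. It omits the cost of unknown cluster labels. It also overlooks that a correlation is seen only when two ratings are both observed. On the other hand, its logarithm of the sample size is unnecessary.

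Our upper bounds extend beyond Gaussian ratings and uniform sampling. Under boundedness and concentration assumptions, one penalized estimator satisfies an oracle inequality for every observation pattern. It needs no knowledge of the numbers of clusters, the sparsity or the sampling probabilities.

Chapter 2 reviews earlier work. Chapter 3 presents the model, the estimators and the results. Chapter 4 concludes, and Appendix A contains the proofs.

# Chapter 2. Three Kinds of Earlier Results

The closest work falls into three groups.

## 2.1 Clustered Mean Matrices

Bi, Qu, Wang and Shen [5] derive Hellinger rates for a group-specific recommender system with independent ratings. Gao, Lu, Ma and Zhou [9] find minimax rates for completing a biclustered matrix, including the cost of its labels. Klopp, Lu, Tsybakov and Zhou [11] treat more general structures, with an adaptive completion bound that is optimal up to a logarithm. The form of $T_\mu$ follows the last two papers. Both assume independent errors and uniform sampling, and estimate only the mean. Even [8] studies separation thresholds for clustering Gaussian mixtures with missing entries.

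## 2.2 Covariance and Precision Matrices

For a single population with missing data, Städler and Bühlmann [22] propose a penalized observed-data likelihood. Loh and Wainwright [14], Lounici [15], Cai and Zhang [6] and Park, Wang and Lim [18] analyze estimators built from corrected sample covariances. The factor $p^{-2}$ is familiar from this literature.

For several populations with complete data, Zhu, Shen and Pan [30] treat known groups, and Hao, Sun, Liu and Cheng [10] estimate groups and graphs together. In our problem the data are incomplete, three partitions are unknown, and the clusters need not be separated.

## 2.3 Penalized Likelihood

The proof in [26] combines the theorem of Shen [21] with a global entropy bound. We instead use local entropy, following Le Cam [12], and weighted model selection, following Barron, Birgé and Massart [3].

The difficulty is that a sparse precision matrix can have dense marginal precision matrices, and an arbitrary pattern may not identify it. We handle this through the algebraic degree of the model. Zhang and Kileel [28] bound covering numbers of algebraic sets in general, with a logarithm of the ambient dimension that we need to avoid here.

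# Chapter 3. Optimal Rates via Clustering

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

## 3.1 Model Specification

User $u$ has known features $x_u\in\mathbb R^{K_1}$, and item $j$ has known features $y_j\in\mathbb R^{K_2}$. These are the rows of $X$ and $Y$. A parameter is $\xi=(\alpha,\beta,\Omega_1,\dots,\Omega_n)$, where $\alpha$ has columns $\alpha_j$ and $\beta$ has rows $\beta_u^T$. It assigns to the rating vector $r_u\in\mathbb R^m$ the mean and covariance

$$
\mu_{uj}=g(\eta_{uj}),\qquad \eta_{uj}=x_u^T\alpha_j+y_j^T\beta_u,\qquad \Sigma_u=\Omega_u^{-1}.
$$

Fix $B\ge2$ and a compact interval $J\ni0$. The known link $g:J\to[-B,B]$ satisfies $|a-b|/B\le|g(a)-g(b)|\le B|a-b|$. A parameter is *admissible* if every $\eta_{uj}\in J$ and every $\Omega_u$ is symmetric with eigenvalues in $[1/B,B]$. In the *Gaussian model*, $g$ is the identity on $J=[-B,B]$ and the $r_u$ are independent normal vectors.

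Let $\Theta(N,M,\tilde N,\tilde K)$ consist of the admissible parameters with at most $N$ distinct $\beta_u$, at most $M$ distinct $\alpha_j$, and at most $\tilde N$ distinct $\Omega_u$, each with at most $m\tilde K$ nonzero entries. Here $N,\tilde N\le n$ and $M,\tilde K\le m$ are positive integers.

Let $z_{uj}$ indicate that $r_{uj}$ is observed, and put $I_u=\{j:z_{uj}=1\}$. A superscript $o$ restricts a vector or matrix of user $u$ to $I_u$. As in [26, Section 3.3], the observed ratings follow the corresponding marginal distribution.

Denote the true moments by $\mu_u^0$ and $\Sigma_u^0=(\Omega_u^0)^{-1}$. Put $\Delta=\mu-\mu^0$ and $A_u=\Sigma_u-\Sigma_u^0$. The error per rating and the Hellinger error of [26] are

$$
\ell(\xi)=\frac1{nm}\sum_u\big(|\Delta_u|^2+\|\Omega_u-\Omega_u^0\|_F^2\big),
\qquad
h^2(\xi)=\frac1n\sum_u\int\Big(\sqrt{f_u}-\sqrt{f_u^0}\Big)^2,
$$

where $f_u$ is the density of the whole vector $r_u$. For $w\in[0,1]^{n\times m}$, we also define

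$$
d_w^2(\xi)=\sum_{u,j}w_{uj}\big(\Delta_{uj}^2+A_{u,jj}^2\big)+\sum_u\sum_{j\ne k}w_{uj}w_{uk}A_{u,jk}^2 .
$$

Thus $d_z^2$ is the total squared error in the moments of the observed ratings.

## 3.2 Estimators

### 3.2.1 Penalized likelihood

A *structure* $S$ specifies three partitions: of the users for $\beta$, of the items for $\alpha$, and of the users for $\Omega$. Let their numbers of blocks be $N_S,M_S,\tilde N_S$. The structure also specifies a graph on the items for each block of the third partition. Let $s$ be the total number of edges in these graphs.

The set $\Theta_S$ consists of the admissible parameters that are constant on blocks and whose off-diagonal precision entries vanish outside the graphs. Define

$$
D(S)=N_SK_2+M_SK_1+\tilde N_Sm+s\log(e\tilde N_Sm^2/s),
$$

with the last term zero if $s=0$. A partition of $k$ objects into $b$ blocks has label cost $k\log b$ if $b<k$, and zero if $b=k$. Let $\operatorname{pen}(S)$ be $D(S)$ plus the three label costs.

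With $P_u=(\Sigma_u^o)^{-1}$, put

$$
L(\xi)=\sum_u\Big[(r_u^o-\mu_u^o)^TP_u(r_u^o-\mu_u^o)-\log\det P_u\Big].
$$

Users without ratings contribute zero. The estimator $\hat\xi$ minimizes $L(\xi)+\lambda\operatorname{pen}(S)$ over all $S$ and $\xi\in\Theta_S$. A minimizer exists because $(\eta,\Omega)$ ranges over a compact set. We use this criterion whether or not the ratings are Gaussian.

### 3.2.2 Precision matrix refitting

When $T_\mu$ is much larger than $T_\Omega$, we use a second stage to avoid paying $p^{-2}$ for the mean parameters. This stage is for the Gaussian model with uniform sampling, and it uses $p,\tilde N,\tilde K$.

Define $q$ by $1-(1-q)^3=p$, so that $q\ge p/3$. For each observed entry, draw three independent Bernoulli$(q)$ variables conditioned on not all being zero. Give each unobserved entry three zeros. This yields independent Bernoulli$(q)$ arrays $z^{(0)},z^{(1)},z^{(2)}$.

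For a covariance matrix $\Sigma$, let

$$
\Gamma(\Sigma)_{jk}=e^{-(\Sigma_{jj}+\Sigma_{kk})/2}\sinh\Sigma_{jk}.
$$

This is the covariance of the coordinatewise sine of an $N(0,\Sigma)$ vector. Let $\mathcal G$ be the set of block diagonal matrices $\operatorname{diag}(\Gamma(\Sigma_1),\dots,\Gamma(\Sigma_n))$ arising from $\Theta(N,M,\tilde N,\tilde K)$. Fix a maximal $\sqrt{T_\Omega}/q$-separated subset $\mathcal N\subset\mathcal G$ in Frobenius norm.

1. Compute $\hat\mu$ by Section 3.2.1 from the entries selected by $z^{(0)}$, with $\lambda$ equal to the constant $\lambda_0$ below.
2. Put $\psi_{uj}=\sin(r_{uj}-\hat\mu_{uj})$. Let $Z$ be block diagonal with blocks $q^{-2}(z_u^{(1)}\circ\psi_u)(z_u^{(2)}\circ\psi_u)^T$, where $\circ$ is the entrywise product.
3. Let $\hat\Gamma$ be a point of $\mathcal N$ nearest to $Z$. Return $\hat\mu$ and the precision matrices corresponding to $\hat\Gamma$.

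The sine keeps the residuals bounded. Estimating covariances through characteristic functions is an existing idea; see [4].

## 3.3 Theoretical Results

**Assumption 3.3.1.** The vectors $r_u$ are independent, and the array $z$ is independent of them. We have $|\mu_{uj}^0|\le B$, and the eigenvalues of $\Sigma_u^0$ lie in $[1/B,B]$. For some $\sigma>0$, the errors $\varepsilon_u=r_u-\mu_u^0$ satisfy

$$
\log\mathbb E e^{v^T\varepsilon_u}\le\sigma^2|v|^2,
\qquad
\log\mathbb E e^{\varepsilon_u^TG\varepsilon_u-\operatorname{tr}(G\Sigma_u^0)}\le\sigma^4\|G\|_F^2
$$

for all vectors $v$ and all symmetric $G$ with $\sigma^2\|G\|\le1$.

Gaussian errors satisfy the two inequalities with $\sigma^2=4B$. They also hold for bounded linear images of independent sub-Gaussian variables [19], and under convex concentration [1]. The latter includes bounded discrete ratings with weak dependence [20]. Below, $c,C,\lambda_0,\gamma_0$ are positive constants depending only on $B$ and $\sigma$.

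The first two theorems do not require the true moments to come from the model.

**Theorem 3.3.2.** Suppose Assumption 3.3.1 holds and $\lambda\ge\lambda_0$. For every fixed pattern $z$ and every $t>0$, with probability at least $1-e^{-t}$,

$$
d_z^2(\hat\xi)\le C\Big[\min_S\min_{\xi\in\Theta_S}\big\{d_z^2(\xi)+\lambda\operatorname{pen}(S)\big\}+t\Big]. \tag{3.1}
$$

Under random sampling, the bound extends to unobserved ratings.

**Theorem 3.3.3.** Suppose Assumption 3.3.1 holds and $\lambda\ge\lambda_0$. Let the $z_{uj}$ be independent Bernoulli variables with arbitrary, unknown probabilities $\pi_{uj}$. With probability at least $1-2e^{-t}$, (3.1) holds with $d_\pi^2(\hat\xi)$ on the left.

**Corollary 3.3.4.** In Theorem 3.3.3, suppose also that all $\pi_{uj}\ge p>0$ and that the true parameter lies in $\Theta(N,M,\tilde N,\tilde K)$. With probability at least $1-2e^{-t}$,

$$
\|\hat\mu-\mu^0\|_F^2\le C\,\frac{\lambda(T_\mu+T_\Omega)+t}{p},
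\qquad
\ell(\hat\xi)\le C\,\frac{\lambda(T_\mu+T_\Omega)+t}{nmp^2}.
$$

For any family of densities satisfying [26, Assumption 3.3.1] with constant $\bar G$, we have $h^2\le B^2\bar G^2m\ell$. Bounds on $\ell$ therefore give Hellinger bounds. In the Gaussian model, $h^2\le Cm\ell$.

We now state the main result. A partition is *balanced* if its block sizes differ by at most one.

**Theorem 3.3.5.** Consider the Gaussian model with $m\ge4$ and $2\le\tilde K\le m$. Let the $z_{uj}$ be independent Bernoulli$(p)$ variables, independent of the ratings, with $0<p\le1$. Suprema below are over $\Theta(N,M,\tilde N,\tilde K)$, and $R$ is given by (1.2).

1. For all features $X,Y$, the estimator of Section 3.2.2 satisfies
$$
\sup\mathbb E\,\ell\le C\min(1,R),\qquad \sup\mathbb E\,h^2\le C\min(1,mR).
$$
2. Suppose the columns of $X$ and $Y$ are the indicators of balanced partitions into $K_1\le n$ and $K_2\le m$ categories. Then every estimator satisfies
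$$
\sup\mathbb E\,\ell\ge c\min(1,R),\qquad \sup\mathbb E\,h^2\ge c\min(1,mR).
$$
3. If the three cluster partitions are known and balanced, both statements hold with the label terms deleted. In this case both stages are restricted to those partitions, and the label costs are dropped.

By Corollary 3.3.4, the adaptive estimator $\hat\xi$ with $\lambda=\lambda_0$ already attains the rates in part 1 when $T_\mu=O(T_\Omega)$, or when $p$ is bounded away from zero.

**Remark 3.3.6.** No estimator attains (1.1) over $\Theta(N,M,\tilde N,\tilde K)$ in general. Take $m=4$, $\tilde K=2$ and $K_1=K_2=M=\tilde N=1$. This bounded Gaussian family satisfies the Lipschitz assumption of [26]. If either $N=2,\ p=1$ or $N=1,\ p=n^{-1/2}$, part 2 gives $\sup\mathbb Eh^2\ge c$, whereas (1.1) tends to zero.

The thesis also bounds the penalty of the parameter, by a quantity that counts each distinct cluster value once. We read that bound as describing the class with the stated cluster numbers and sparsity.

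The label terms also disappear when the partitions are unknown but separated. Call $\xi$ *$\gamma$-separated* if

$$
\begin{gathered}
p|Y(\beta_u-\beta_v)|^2\ge\gamma\log(en),\qquad
p|X(\alpha_j-\alpha_k)|^2\ge\gamma\log(em),\\
p^2\|\Omega_u-\Omega_v\|_F^2\ge\gamma\log(en)
\end{gathered}
$$

whenever the two values being compared are distinct. Let $S(\xi)$ record the exact clusters and graphs of $\xi$.

**Theorem 3.3.7.** Assume the conditions of Corollary 3.3.4, and let $\gamma\ge\gamma_0$. Let $\Theta^*$ be a set of admissible $\gamma$-separated parameters containing the truth, whose members satisfy

$$
\|X(\alpha-\alpha^0)\|_F^2+\|(\beta-\beta^0)Y^T\|_F^2\le B\|\eta-\eta^0\|_F^2. \tag{3.2}
$$

Let $\tilde\xi$ minimize $L(\xi)+\lambda D(S(\xi))$ over $\Theta^*$ to within $1$. With probability at least $1-2e^{-t}$,

$$
\ell(\tilde\xi)\le C\,\frac{\lambda(NK_2+MK_1+\tilde N\kappa)+t}{nmp^2}.
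$$

**Remark 3.3.8.** Condition (3.2) ensures identifiability. It holds under the normalization $\alpha Y=0$, which makes the two parts of $\eta$ orthogonal.

For Gaussian ratings and $p$ bounded away from zero, the theorem bounds $h^2/m$ by a quantity of order

$$
\frac{\big(N+\tilde Nm\log(em/\tilde K)\big)\bar K}{\mathbb E|O|}.
$$

This is the per-rating rate of [26, Remark 3.3.5] without its logarithm of the sample size. The remaining logarithm is the cost of the unknown graphs, which Theorem 3.3.5 shows is present in $\kappa$ even for a single cluster.

# Chapter 4. Conclusion and Discussion

In the bounded Gaussian model, the optimal rate has two parts. Preferences and their labels are learned at effective sample size $nmp$. Precision matrices and their labels are learned at effective sample size $nmp^2$.

Our conditions differ from those of [26]. We assume bounded moments, concentration, a bi-Lipschitz link and missingness independent of the ratings. We also penalize the complexity of a structure instead of pairwise differences. Our results do not cover the local solutions computed in [26], and we do not know when the optimal rate can be attained in polynomial time.

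# References

[1] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[3] A. Barron, L. Birgé and P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 1999.

[4] D. Belomestny, M. Trabs and A. Tsybakov. Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli*, 2019.

[5] X. Bi, A. Qu, J. Wang and X. Shen. A group-specific recommender system. *JASA*, 2017.

[6] T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. arXiv:1605.04358.

[7] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117, 305–318, 1989.

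[8] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.

[9] C. Gao, Y. Lu, Z. Ma and H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *JMLR*, 2016.

[10] B. Hao, W. Sun, Y. Liu and G. Cheng. Simultaneous clustering and estimation of heterogeneous graphical models. arXiv:1611.09391.

[11] O. Klopp, Y. Lu, A. Tsybakov and H. Zhou. Structured matrix estimation and completion. *Bernoulli*, 2019.

[12] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[13] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[15] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

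[16] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

[17] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, 1987.

[18] S. Park, X. Wang and J. Lim. Estimating high-dimensional covariance and precision matrices under general missing dependence. arXiv:2006.04632.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[20] P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.*, 2000.

[21] X. Shen. On the method of penalization. *Statist. Sinica*, 1998.

[22] N. Städler and P. Bühlmann. Missing values: sparse inverse covariance estimation and an extension to sparse regression. *Stat. Comput.*, 2012.

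[23] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[24] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] F. Yang. *A Personalized Recommender System with Correlation Estimation*. Ph.D. thesis, University of Minnesota.

[27] F. Yang and X. Shen. Clustering for personalized preference prediction. *JSM Proceedings*, 2016.

[28] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[29] S. Zhou. Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli*, 2019.

[30] Y. Zhu, X. Shen and W. Pan. Structural pursuit over multiple undirected graphs. *JASA*, 2014.

# Appendix A. Proofs

## A.1 Technical lemmas

We use four published results.

- **(F1)** Consider $Q$ polynomial equations on $\mathbb C^d\times\mathbb C^{Q-d}$, each of degree at most one in each group of variables. They have at most $\binom Qd$ isolated solutions. This is the multihomogeneous Bézout theorem [17].
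- **(F2)** On an irreducible complex affine variety $V$ of dimension $d$, polynomials of degree at most $k$ span a space of dimension at most $\deg(V)\binom{k+d}{d}$. This is [7], applied to the projective closure.
- **(F3)** Let $\zeta$ be centered and a $\sqrt B$-Lipschitz image of a standard Gaussian vector. For every matrix $G$, with probability at least $1-2e^{-x}$, we have $|\zeta^TG\zeta-\mathbb E\zeta^TG\zeta|\le C(\|G\|_F\sqrt x+\|G\|x)$. This follows from Gaussian concentration and [1, Theorem 2.3].
- **(F4)** Every $d$-regular bipartite graph has a signed adjacency matrix of operator norm at most $2\sqrt d$ [16, Theorem 5.3].

We also use two elementary facts. First, a ball of radius $r$ in a $d$-dimensional normed space contains at most $(3/\delta)^d$ points at mutual distance $\delta r$ or more, for $\delta\le1$. We call this the volume bound. Second, among symmetric matrices with eigenvalues in $[1/B,B]$, inversion changes Frobenius and operator distances by a factor of at most $B^2$. Principal submatrices inherit these eigenvalue bounds.

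**Lemma A.1.** Fix $S$, $r>0$ and $0<\delta\le1$. Let $F$ be either

- (a) the array $(a_{uj}\Delta_{uj})$ with arbitrary fixed weights $a_{uj}$, in which case set $b=1$; or
- (b) a polynomial map of degree at most $b\ge1$ from the entries of $\Sigma_1,\dots,\Sigma_n$ to a Euclidean space.

Then $\{\xi\in\Theta_S:|F|\le r\}$ has a partition into at most $(eb/\delta)^{CD(S)}$ cells, on each of which $F$ has diameter at most $\delta r$.

*Proof.* Write $D=D(S)$. In case (a), the arrays $(a_{uj}\eta_{uj})$ lie in a linear space of dimension at most $D$ and have diameter at most $2Br$. Apply the volume bound at scale $\delta r/(2B)$.

For (b), we first bound the degree of the model. For each precision cluster $i$, let $V_i$ be the non-isolated vertices of its graph. Both $\Omega_i$ and $\Sigma_i$ consist of a block on $V_i$ and diagonal entries elsewhere. Put

$$
v=\sum_i|V_i|\le2s,\qquad Q=\sum_i|V_i|^2\le\tilde N_Sm^2,\qquad d=s+v.
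$$

Suppose $s>0$. The complex symmetric blocks with the prescribed supports form a linear space $\mathcal L$ of dimension $d$. Let $W\subset\mathbb C^Q$ be the Zariski closure of the set of inverses of its invertible members. Then $W$ is irreducible of dimension $d$, and the inverses contain a dense open subset of it.

A generic affine subspace $\mathcal H$ of codimension $d$ therefore meets $W$ in $\deg W$ points, all of them inverses. These points correspond bijectively to the solutions in $\mathcal L\times\mathcal H$ of the $Q$ scalar equations $\Omega_i\Sigma_i=I$ on the blocks. By (F1) and $s\le d\le3s$,

$$
\log\deg W\le d\log(eQ/d)\le3D.
$$

Adding the remaining diagonal entries as free coordinates gives an irreducible variety $V$ containing all the covariance tuples. It has $\dim V=\tilde N_Sm+s\le D$ and $\log\deg V\le3D$. If $s=0$, take $V$ to be the space of diagonal tuples.

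We next use a rank argument of the kind in [2]. Rescale so that $r=1$. Let $f_1,\dots,f_P$, with $P\ge2$, be $\delta$-separated values of $F$ in the unit ball. Put $k=\lceil4\delta^{-2}\log P\rceil\le6\delta^{-2}\log P$. The matrix

$$
\big[(1-|f_i-f_j|^2/4)^k\big]_{i,j\le P}
$$

has unit diagonal and off-diagonal entries in $[0,1/P]$, so it is nonsingular. Hence the $P$ polynomials $(1-|F-f_j|^2/4)^k$, of degree at most $2bk$, are linearly independent on $V$. By (F2), the number $y=D^{-1}\log P$ satisfies

$$
y\le4+\log(1+12b\delta^{-2}y)\le4+\log(24b\delta^{-2})+y/2.
$$

Thus $\log P\le CD\log(eb/\delta)$. A maximal $\delta/2$-separated set gives the partition. ∎

The next lemma is a standard form of chaining with two metrics; see [23].

**Lemma A.2.** Let $\mathcal X$ carry pseudometrics $\nu_1,\nu_2$ and a function $\rho\ge0$. Let $(U_x)_{x\in\mathcal X}$ be a process whose paths are almost surely Lipschitz for $\nu_1+\nu_2$. Suppose the following hold for some $b>0$ and $H\ge1$.

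1. For all $x,y$ and $t>0$, each of the inequalities
$$
|U_x|\le b(\rho(x)\sqrt t+t),\qquad |U_x-U_y|\le b\big(\nu_2(x,y)\sqrt t+\nu_1(x,y)t\big)
$$
fails with probability at most $2e^{-t}$.
2. For all $r\ge1$ and $0<\delta\le1$, the set $\{\rho\le r\}$ has a partition into at most $(e/\delta)^H$ cells of $\nu_2$-diameter at most $\delta r$ and $\nu_1$-diameter at most $\delta$.

Then for $a,t>0$, with probability at least $1-e^{-t}$, all $x$ satisfy $|U_x|\le a\rho(x)^2+C_{a,b}(H+t)$.

*Proof.* Fix $r$. Let $x_i$ be a fixed representative of the cell containing $x$ at scale $2^{-i}$. There are at most $e^H$ points $x_0$ and at most $e^{2H(i+1)}$ pairs $(x_{i-1},x_i)$. Each pair has $\nu_2\le3r2^{-i}$ and $\nu_1\le3\cdot2^{-i}$.

Apply condition 1 at level $i\ge0$ with $(i+1)(2H+t+2)$ in place of $t$, and sum along the chain. With probability at least $1-e^{-t}$,

$$
\sup_{\rho(x)\le r}|U_x|\le Cb\big(r\sqrt{H+t}+H+t\big).
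$$

Use this for all $r=2^k$, $k\ge0$, with $t+k+1$ in place of $t$. The total failure probability is at most $e^{-t}$, and the $k$th bound is at most $a4^{k-1}+C_{a,b}(H+t)$. The least $k$ with $\rho(x)\le2^k$ satisfies $4^k\le4\rho(x)^2+1$. ∎

The last lemma uses offset symmetrization, as in [13].

**Lemma A.3.** Let $\mathcal X$ be a set of arrays $x=(x_i)$, with finitely many vector components of norm at most $b$. Write $|x|_w^2=\sum_iw_i|x_i|^2$. Suppose that, for all weights $w\ge0$, all $r>0$ and all $\delta\in(0,1]$, the set $\{|x|_w\le r\}$ has a partition into at most $(e/\delta)^H$ cells of $|\cdot|_w$-diameter at most $\delta r$, where $H\ge1$. If the $z_i$ are independent Bernoulli$(\pi_i)$ variables, then for $0<\theta\le\theta_0(b)$,

$$
\mathbb E\exp\Big\{\theta\sup_x\big(|x|_\pi^2-3|x|_z^2\big)\Big\}\le e^{2H}.
$$

*Proof.* Let $z'$ be an independent copy of $z$, and put $w=z+z'$. By Jensen's inequality, we may replace the expression in the supremum by

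$$
\sum_i(z_i'-3z_i)|x_i|^2=U_x-|x|_w^2,\qquad U_x=2\sum_i(z_i'-z_i)|x_i|^2.
$$

Given $w$, the differences $z_i'-z_i$ are independent fair signs where $w_i=1$, and zero elsewhere. Also $\big||x_i|^2-|y_i|^2\big|\le2b|x_i-y_i|$. By Hoeffding's inequality, Lemma A.2 applies conditionally with $\rho(x)=|x|_w$, $\nu_2(x,y)=|x-y|_w$, $\nu_1=0$ and $a=1$. Integrating its tail bound gives $2e^{H/2}\le e^{2H}$ for small $\theta$. ∎

## A.2 Technical details for the penalized estimator

**Proof of Theorem 3.3.2.** Let $L^0$ and $P_u^0$ be $L$ and $P_u$ at the true moments. Then $L(\xi)-L^0=K(\xi)+U_\xi$, where

$$
\begin{aligned}
K(\xi)&=\sum_u\Big[\Delta_u^{oT}P_u\Delta_u^o+\operatorname{tr}(P_u\Sigma_u^{0,o})-\log\det(P_u\Sigma_u^{0,o})-|I_u|\Big],\\
U_\xi&=\sum_u\Big[\varepsilon_u^{oT}(P_u-P_u^0)\varepsilon_u^o-\operatorname{tr}\big((P_u-P_u^0)\Sigma_u^{0,o}\big)-2(P_u\Delta_u^o)^T\varepsilon_u^o\Big].
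\end{aligned}
$$

On $[B^{-2},B^2]$, the function $x-1-\log x$ is comparable to $(x-1)^2$. Hence $cd_z^2\le K\le Cd_z^2$.

Fix $S$. We apply Lemma A.2 on $\Theta_S$ with $\rho=d_z$ and

$$
\nu_1(\xi,\xi')=\max_u\|P_u-P_u'\|,\qquad
\nu_2^2(\xi,\xi')=\sum_u\big(\|P_u-P_u'\|_F^2+|P_u\Delta_u^o-P_u'\Delta_u'^o|^2\big).
$$

Condition 1 follows from Assumption 3.3.1, independence of users, Cauchy–Schwarz and Chernoff's bound. For condition 2, we partition $\{d_z\le r\}$ in four successive steps.

1. Lemma A.1(a) makes the diameter of $(\Delta_u^o)_u$ at most $\delta r$.
2. Lemma A.1(b), applied to $(A_u^o)_u$, makes the Frobenius diameter of $(P_u)_u$ at most $C\delta r$.
3. The precision tuples lie in a ball of radius $B$ for the norm $\max_u\|\Omega_u\|$, in dimension at most $D(S)$. The volume bound makes the $\nu_1$-diameter at most $\delta$.
4. In each resulting cell, fix one member's array $(\Delta_u^{*o})_u$. Put
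$$
b=\lceil B^2\log(B/\delta)\rceil,\qquad P_u^{[b]}=B^{-1}\sum_{i=0}^b(I-\Sigma_u^o/B)^i.
$$
Then $\|P_u^{[b]}\|\le B$ and $\|P_u-P_u^{[b]}\|\le\delta$. The map $F=(P_u^{[b]}\Delta_u^{*o})_u$ is a polynomial of degree at most $b$ in the covariances. On the cell, it has norm at most $Br$ and is within $(B+1)\delta r$ of $(P_u\Delta_u^o)_u$. Lemma A.1(b) therefore makes the diameter of the latter array at most $C\delta r$.

Since $\log(eb/\delta)\le C\log(e/\delta)$, there are at most $(e/\delta)^{CD(S)}$ cells. Rescaling $\delta$ proves condition 2 with $H=CD(S)$.

Now take any nonrandom weights with $\sum_Se^{-\omega(S)}\le1$. By Lemma A.2 and a union bound, with probability at least $1-e^{-t}$,

$$
|L(\xi)-L^0-K(\xi)|\le\tfrac12K(\xi)+C\big(D(S)+\omega(S)+t\big)
\quad\text{for all }S,\ \xi\in\Theta_S. \tag{A.1}
$$

The choice $\omega=2\operatorname{pen}$ is allowed. For fixed partitions, there are at most $\exp\{s\log(e\tilde N_Sm^2/s)\}$ choices of graphs with $s$ edges in total. Therefore

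$$
\sum_{\text{graphs}}e^{-2D(S)}\le2e^{-2(N_S+M_S+\tilde N_S)}. \tag{A.2}
$$

The number of partitions with a given number of blocks is at most the exponential of their label cost. So $\sum_Se^{-2\operatorname{pen}(S)}\le2(\sum_{b\ge1}e^{-2b})^3<1$.

Let $\hat S$ be the selected structure. Comparing $\hat\xi$ with any $\xi\in\Theta_S$ and using (A.1) twice gives

$$
\tfrac12K(\hat\xi)+(\lambda-3C)\operatorname{pen}(\hat S)
\le\tfrac32K(\xi)+(\lambda+3C)\operatorname{pen}(S)+2Ct.
$$

Take $\lambda_0\ge\max(1,3C)$. ∎

**Proof of Theorem 3.3.3.** We decouple by a random split of the items, as in [25, Chapter 6]. Let $\mathcal J$ contain each item independently with probability $1/2$, and define

$$
Q_{\mathcal J}(a,b)=\sum_u\sum_{j\in\mathcal J,\,k\notin\mathcal J}a_{uj}b_{uk}A_{u,jk}^2.
$$

The off-diagonal part of $d_w^2$ equals $4\mathbb E_{\mathcal J}Q_{\mathcal J}(w,w)$. Hence

$$
\begin{aligned}
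d_\pi^2-9d_z^2\le{}&\sum_{u,j}(\pi_{uj}-3z_{uj})\Delta_{uj}^2+\sum_{u,j}(\pi_{uj}-3z_{uj})A_{u,jj}^2\\
&+4\mathbb E_{\mathcal J}\big[Q_{\mathcal J}(\pi,\pi)-3Q_{\mathcal J}(z,\pi)\big]
+12\mathbb E_{\mathcal J}\big[Q_{\mathcal J}(z,\pi)-3Q_{\mathcal J}(z,z)\big].
\end{aligned}
$$

Fix $S$ and $\mathcal J$. Lemma A.3 applies to each of the four terms.

- For the first two, use the scalar components $\Delta_{uj}$ and $A_{u,jj}$.
- For the third, use the components $(\sqrt{\pi_{uk}}A_{u,jk})_{k\notin\mathcal J}$, indexed by $(u,j)$ with $j\in\mathcal J$.
- For the fourth, condition on the $z_{uj}$ with $j\in\mathcal J$. Use the components $(z_{uj}A_{u,jk})_{j\in\mathcal J}$, indexed by $(u,k)$ with $k\notin\mathcal J$.

Every component has norm at most $2B$, since $\|A_u\|\le B$. Lemma A.1 supplies the required partitions with $H=CD(S)$. Hölder's inequality, and Jensen's inequality over $\mathcal J$, give

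$$
\mathbb E\exp\Big\{c\sup_{\Theta_S}(d_\pi^2-9d_z^2)\Big\}\le e^{CD(S)}.
$$

Thus, for any weights as in (A.1), with probability at least $1-e^{-t}$,

$$
d_\pi^2(\xi)\le9d_z^2(\xi)+C\big(D(S)+\omega(S)+t\big)\quad\text{for all }S,\ \xi\in\Theta_S.
$$

Combine this with (A.1), applied conditionally on $z$. With probability at least $1-2e^{-t}$, we have both (A.1) and

$$
c\,d_\pi^2(\xi)\le L(\xi)-L^0+C\big(D(S)+\omega(S)+t\big)\quad\text{for all }S,\ \xi\in\Theta_S. \tag{A.3}
$$

Take $\omega=2\operatorname{pen}$. Apply (A.3) to $\hat\xi$ and (A.1) to the comparison parameter, increasing $\lambda_0$ if necessary. ∎

**Proof of Corollary 3.3.4.** For each partition, choose the cheaper of the true partition and the partition into singletons. Use the true graphs. Since $s\le\tilde N_Sm\tilde K$, the precision part of $D(S)$ is at most $2\tilde N_S\kappa$. The truth therefore belongs to a structure with $\operatorname{pen}(S)\le2(T_\mu+T_\Omega)$. Finally,

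$$
d_\pi^2\ge p\|\Delta\|_F^2+B^{-4}p^2\sum_u\|\Omega_u-\Omega_u^0\|_F^2 .\qquad∎
$$

## A.3 Technical details for the minimax rate

For two normal laws, put $\bar\Sigma=(\Sigma+\Sigma')/2$, and let $x_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then

$$
-\log\int\sqrt{ff'}=\tfrac18(\mu-\mu')^T\bar\Sigma^{-1}(\mu-\mu')+\tfrac12\sum_i\log\frac{1+x_i}{2\sqrt{x_i}}.
$$

Under our eigenvalue bounds, it follows that

$$
\int(\sqrt f-\sqrt{f'})^2\asymp\min\big(1,\ |\mu-\mu'|^2+\|\Omega-\Omega'\|_F^2\big). \tag{A.4}
$$

**Proof of Theorem 3.3.5, Statement (1).** Write $\Delta=\hat\mu-\mu^0$. Corollary 3.3.4 gives

$$
\mathbb E\|\Delta\|_F^2\le C(T_\mu+T_\Omega)/q. \tag{A.5}
$$

*Step 1: properties of $\Gamma$.* The Gaussian Poincaré inequality gives $0\preceq\Gamma(\Sigma)\preceq BI$. We claim that

$$
\|\Gamma(\Sigma)-\Gamma(\Sigma')\|_F\asymp\|\Sigma-\Sigma'\|_F. \tag{A.6}
$$

Since $\Gamma_{jj}=(1-e^{-2\Sigma_{jj}})/2$, each diagonal difference is comparable to $\tau_j=|\Sigma_{jj}-\Sigma'_{jj}|$. With $a_j=e^{-\Sigma_{jj}/2}$,

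$$
\Gamma_{jk}-\Gamma'_{jk}=a_ja_k(\sinh\Sigma_{jk}-\sinh\Sigma'_{jk})+(a_ja_k-a_j'a_k')\sinh\Sigma'_{jk}.
$$

The first term is comparable in size to $|\Sigma_{jk}-\Sigma'_{jk}|$. The second is bounded by $C(\tau_j+\tau_k)|\Sigma'_{jk}|$. Its squares sum to at most $C\sum_j\tau_j^2$, because the rows of $\Sigma'$ have norm at most $B$. Both directions of (A.6) follow.

*Step 2: one candidate.* Stack all vectors over users. Let $\Gamma^0\in\mathcal G$ be the true value, fix $\Gamma\in\mathcal N$, and put $G=\Gamma-\Gamma^0$. Then $\|G\|\le B$. We show that, with probability at least $1-8e^{-x}$,

$$
|\langle Z-\Gamma^0,G\rangle|\le\tfrac18\|G\|_F^2+C_1\big(\|\Delta\|_F^2+x/q^2\big). \tag{A.7}
$$

Put $\zeta=\sin\varepsilon$, so that $|\psi-\zeta|\le\|\Delta\|_F$. Also put $F=\operatorname{diag}(\psi)\,G\operatorname{diag}(\psi)$ and $\chi_i=z^{(i)}-q\mathbf 1$. Then

$$
\begin{aligned}
\langle Z-\Gamma^0,G\rangle={}&\big[\zeta^TG\zeta-\operatorname{tr}(G\Gamma^0)\big]+\big[\psi^TG\psi-\zeta^TG\zeta\big]\\
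&+q^{-1}(\chi_1+\chi_2)^TF\mathbf 1+q^{-2}\chi_1^TF\chi_2 .
\end{aligned}
$$

Apply (F3) to $G$ and $G^2$. With probability at least $1-4e^{-x}$, the first bracket is bounded by $C(\|G\|_F\sqrt x+x)$, and $|G\zeta|^2\le C(\|G\|_F^2+x)$. The second bracket is bounded by $2\|\Delta\|_F|G\zeta|+B\|\Delta\|_F^2$.

For the last two terms, condition on all the ratings and on $z^{(0)}$. Since $|\psi_{uj}|\le1$,

$$
\|F\|\le B,\qquad \|F\|_F\le\|G\|_F,\qquad |F\mathbf 1|\le|G\zeta|+B\|\Delta\|_F.
$$

Hoeffding's inequality bounds the third term by $Cq^{-1}|F\mathbf 1|\sqrt x$ with probability at least $1-2e^{-x}$.

The fourth term needs a sparse Hanson–Wright bound, of the kind in [29]. For independent sign vectors $\epsilon,\epsilon'$ and a matrix $W$ with $\|W\|\le1/2$, comparison with Gaussian vectors gives

$$
\mathbb Ee^{\epsilon^TW\epsilon'}\le\det(I-W^TW)^{-1/2}\le e^{\|W\|_F^2}.
$$

Symmetrize $\chi_1$ and $\chi_2$, and take $W=4\theta\operatorname{diag}(z^{(1)})F\operatorname{diag}(z^{(2)})$. For $|\theta|\le1/(8B)$, this gives

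$$
\mathbb Ee^{\theta\chi_1^TF\chi_2}
\le\mathbb E\exp\Big\{16\theta^2\sum_{i,k}z_i^{(1)}z_k^{(2)}F_{ik}^2\Big\}
\le\exp\{64\theta^2q^2\|F\|_F^2\}.
$$

The last step integrates the two arrays in turn, using $\mathbb Ee^{az}\le e^{2qa}$ for $0\le a\le1$. This is allowed because rows and columns of $F$ have norm at most $B$.

The fourth term is therefore bounded by $C(q^{-1}\|G\|_F\sqrt x+q^{-2}x)$ with probability at least $1-2e^{-x}$. Adding the four bounds and applying Young's inequality proves (A.7).

*Step 3: all candidates.* A precision matrix has at most $e^\kappa$ possible supports. If $\log\tilde N\le\kappa$, enumerate the labels and the $\tilde N$ supports. Otherwise enumerate one support per user. In both cases the precision tuples lie in at most $e^{T_\Omega}$ linear spaces, each of dimension at most $T_\Omega$.

By (A.6) and the volume bound, at most $(Ck)^{T_\Omega}$ points of $\mathcal N$ lie within $k\sqrt{T_\Omega}/q$ of $\Gamma^0$. Hence

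$$
\sum_{\Gamma\in\mathcal N}e^{-q^2\|\Gamma-\Gamma^0\|_F^2/(8C_1)}
\le\sum_{k\ge1}\Big(Ck\,e^{-(k-1)^2/(8C_1)}\Big)^{T_\Omega}\le e^{C_2T_\Omega}.
$$

Apply (A.7) with $x=t+C_2T_\Omega+q^2\|G\|_F^2/(8C_1)$. With probability at least $1-8e^{-t}$, every candidate satisfies

$$
|\langle Z-\Gamma^0,G\rangle|\le\tfrac14\|G\|_F^2+\mathcal E,\qquad
\mathcal E=C\big(\|\Delta\|_F^2+(T_\Omega+t)/q^2\big).
$$

The selected candidate minimizes $\|G\|_F^2-2\langle Z-\Gamma^0,G\rangle$, and some candidate has $\|G\|_F^2\le T_\Omega/q^2$. Therefore

$$
\|\hat\Gamma-\Gamma^0\|_F^2\le3T_\Omega/q^2+8\mathcal E.
$$

Integrating over $t$ and using (A.5), (A.6) and $q\ge p/3$ gives $\mathbb E\ell\le CR$. We always have $\ell\le C$, and (A.4) gives $h^2\le C\min(1,m\ell)$. ∎

**Proof of Statement (2).** We use the Varshamov–Gilbert, Fano and Pinsker inequalities [24, Chapter 2]. Start from $\alpha=0$, $\beta=0$, $\Omega_u=I$, and vary only one of these three components. For $0<a\le1/3$, we build a codebook for each.

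*User preferences.* Choose at least $\max(2,e^{cK_2})$ vectors in $\{-a,a\}^{K_2}$ with pairwise Hamming distances at least $cK_2$. The resulting mean rows have squared distances between $ca^2m$ and $4a^2m$. One user's data have Kullback–Leibler divergence $pa^2m/2$ from the starting law.

*Item preferences.* Use the same construction with $K_1$ and $n$. The columns of the rating matrix are independent, because $\Omega_u=I$.

*Precision matrices.* Put

$$
d=\min(\tilde K-1,\lfloor m/4\rfloor),\qquad l=\lfloor m/(2d)\rfloor\ge2.
$$

Then $d\ge\tilde K/8$ and $dl\ge m/4$. Take two disjoint sets of $dl$ items, and split each into $d$ groups of size $l$. Join each group on one side to each group on the other by a perfect matching. This gives $(l!)^{d^2}\ge l^{E/2}$ bipartite $d$-regular graphs, each with $E=d^2l$ edges.

At most $(40el)^{E/40}\le l^{E/4}$ of these graphs share all but at most $E/40$ edges with a given one. Greedy selection yields at least $l^{E/4}>1$ graphs that differ pairwise in more than $E/40$ edges. Also $E\log l\ge c\kappa$.

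Sign each graph by (F4), and divide its adjacency matrix by $2\sqrt d$. Padding with zeros gives an $m\times m$ matrix $W$ with $\|W\|\le1$. Let $\Lambda$ be the positive diagonal matrix whose square is the diagonal of $(I+aW)^{-1}$, and set

$$
\Omega=\Lambda(I+aW)\Lambda.
$$

This matrix has at most $m\tilde K$ nonzero entries. Its eigenvalues lie in $[\frac{1-a}{1+a},\frac{1+a}{1-a}]\subset[\frac12,2]$. Its nonzero off-diagonal entries have size at least $3a/(8\sqrt d)$. Distinct codewords therefore have squared Frobenius distances between $ca^2m$ and $36a^2m$.

The covariance $\Sigma=\Omega^{-1}$ has unit diagonal, and $\|\Sigma-I\|\le3a$. So the divergence of one user's data from the starting law is at most

$$
C\,\mathbb E\|(\Sigma-I)^o\|_F^2=Cp^2\|\Sigma-I\|_F^2\le Cp^2a^2m.
$$

*Assigning codewords.* In the three cases, set

$$
(k,b,v,p_*)=(n,N,K_2,p),\qquad(m,M,K_1,p),\qquad(n,\tilde N,\kappa,p^2).
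$$

Each case has $k$ independent units and at least $\max(2,e^{cv})$ codewords. Codewords have squared distances at least $ca^2nm/k$, and divergences at most $Cp_*a^2nm/k$. We use two priors, with $a_0\le1/3$ and a small constant $c_1$.

- Fix a balanced partition into $b$ groups. Give each group an independent uniform codeword, and take $a^2=\min\{a_0^2,\ c_1bv/(nmp_*)\}$.
- If $b\ge2$, keep $b$ codewords, or all of them if there are fewer. Treat each unit as its own group, with an independent uniform choice among these. Take $a^2=\min\{a_0^2,\ c_1k\min(v,\log b)/(nmp_*)\}$.

Both priors are supported on $\Theta(N,M,\tilde N,\tilde K)$. Suppose a group chooses among $P$ codewords. For small $c_1$, its data have divergence at most $0.05\log P$ from the starting law. Data from other groups are independent of its codeword and its data. Any guess of the codeword is therefore wrong with probability at least $0.3$, by Fano's inequality for $P\ge3$ and Pinsker's inequality for $P=2$.

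Both losses are squared metrics. Replacing an estimate by the nearest point in the support of the prior multiplies its loss by at most four. With $a_0=1/3$, we obtain $\mathbb E\ell\ge ca^2$.

With $a_0=1/(3\sqrt m)$, each user's squared distance between two support points is at most $4$. Then (A.4) gives $h^2\ge cm\ell$ on the support, so $\mathbb Eh^2\ge cma^2$.

The priors account for all six terms of $R$. Taking the largest bound proves the statement. ∎

**Proof of Statement (3).** For fixed partitions, (A.2) permits the weights $\omega=2D$ in the first stage. In Step 3, only the $\tilde N$ supports need to be enumerated. This removes the label terms from the upper bound. For the lower bound, use only the first prior, with the given partitions. ∎

## A.4 Technical details for separated clusters

**Proof of Theorem 3.3.7.** For a partition, consider the least number of objects whose removal makes it agree with the true partition. Call these numbers $k_\beta,k_\alpha,k_\Omega$ for the three partitions of $S$. At most $n^{2k}$ partitions of the users have value $k$: choose the removed users, then reinsert them one at a time. The same holds for items with $m^{2k}$.

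By (A.2), the weights

$$
\omega(S)=2D(S)+3(k_\beta+k_\Omega)\log(en)+3k_\alpha\log(em)
$$

satisfy $\sum_Se^{-\omega(S)}\le2e^{-6}(1-e^{-3})^{-3}<1$. They depend on the truth, which is permitted in (A.3).

Let $\xi\in\Theta^*$. Call user $u$ good if $p|Y(\beta_u-\beta_u^0)|^2<(\gamma/4)\log(en)$. Both $\xi$ and the truth are separated. By the triangle inequality, two good users share a value of $\beta$ exactly when they share a value of $\beta^0$. Removing the other users and applying (3.2) gives

$$
\frac\gamma4k_\beta\log(en)\le p\|(\beta-\beta^0)Y^T\|_F^2\le Cd_\pi^2(\xi).
$$

The same argument applies to $\alpha$, and to $\Omega$ with $p^2$ in place of $p$. Hence

$$
\omega(S(\xi))\le2D(S(\xi))+C\gamma^{-1}d_\pi^2(\xi).
$$

Insert this into (A.3). For large enough $\gamma_0$ and $\lambda_0$, with probability at least $1-2e^{-t}$,

$$
\tfrac c2d_\pi^2(\tilde\xi)\le L(\tilde\xi)-L^0+\lambda D(S(\tilde\xi))+Ct\le\lambda D(S(\xi^0))+1+Ct.
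$$

Finally, $D(S(\xi^0))\le NK_2+MK_1+2\tilde N\kappa$ and $d_\pi^2\ge c\,nmp^2\ell$. ∎
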